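# Self-Fulfilling Shortages in Supply Chain Networks: Panics, Priority Rules and Strategic Drawdown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the shortage game of Sanabria (2026) in discrete time, with nodes that carry inventory, look ahead, and take rationing levels as given. A network is *panic-proof* if truthful ordering is the only equilibrium whenever stocks start at zero and every capacity exceeds the true requirement in every state. For tiered networks with continuous, monotone parametric rationing rules, we prove that a network is panic-proof if and only if its rules form a serial dictatorship: every supplier serves its customers by strict priority, following one common ranking of the retailers. Under all other rules in this class, some costs and some finite Markov environment admit an equilibrium with recurrent lost sales, although a physical shortage is impossible. In particular, no rule in the class protects a tiered network in which two supply routes join the same pair of nodes. For pro rata rationing on any open network, with demands and capacities bounded away from zero, we also solve the transient with strategic orders. An equilibrium exists, it is unique under perfect foresight for generic costs, and under constant data every equilibrium reaches the static one in finite time.

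## 1 Introduction

A firm that expects to be rationed builds up stock, and the orders that build its stock can ration other firms. A shortage might therefore be caused by nothing but the expectation of a shortage.

Sanabria (2026) poses the shortage game on a general supply network. In that static game, with pro rata rationing and a market at every node, the equilibrium is unique, and it is truthful when capacity suffices. Two questions are left open there (Remark 3(iii)). The first is how inventories evolve when orders are strategic. The second is which rationing rules restore truthful ordering in a network.

We answer the first question in discrete time. We answer the second for a weak form of truthfulness: ordering should be truthful in every equilibrium when it is common knowledge that capacity will always suffice. Once firms can store, this requirement is very restrictive.

The mechanism is the false alarm. A firm that receives a warning stocks up at the expense of a second firm. If the warning is withdrawn, it uses up the stock and lets upstream capacity idle. The second firm, if it is already ordering at its own capacity, cannot take up that slack. Repeated alarms can thus drain from it many times what the first firm ever holds. It then has a reason to stock up in advance, and the circle can close.

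### 1.1 Contributions of the Paper

Throughout, nodes take rationing levels and incoming orders as given, as in the static game.

- **A characterization of panic-proof rules.** On a tiered network, and more generally on an acyclic network without shortcuts, continuous monotone parametric rules are panic-proof if and only if they form a serial dictatorship (Theorem 2). Uniform allocation, which is strategy-proof in the one-period problem, fails as soon as it is applied to two customers.
- **Networks that no rule protects.** In the same setting, two supply routes between one pair of nodes allow a panic under all rules. For three tiers, deciding whether panic-proof rules exist is NP-complete (Corollary 3).
- **The transient with strategic orders.** Consider pro rata rationing on any open network, with data bounded away from zero. An equilibrium exists. Under perfect foresight and generic costs it is unique, and a larger reserve anywhere weakly raises every fill rate at every date (Theorem 4).
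- **The static equilibrium as a worst case.** If, in addition, capacities are constant, every equilibrium under any uncertainty is bounded by the static equilibrium at peak demands. With constant demands it reaches that equilibrium in finite time (Theorem 5).

### 1.2 Literature Review

The closest work is Sanabria (2026). We take from it the network, the equilibrium concept, the conservation identity, and the monotone map used for Theorem 5. Rationing as a cause of order inflation goes back to Lee et al. (1997). For one supplier and one period, Cachon and Lariviere (1999) show that both lexicographic and uniform allocation induce truthful orders; the uniform rule is that of Sprumont (1991). Theorem 2 separates the two. Bray et al. (2019) estimate a dynamic model in which stores stock up ahead of upstream stockouts.

Several papers study panic buying in a single market. Klumpp and Su (2024) find multiple stockpiling equilibria when supply falls short of demand. In Noda and Teramoto (2024) the trigger is an anticipated shock. In Awaya and Krishna (2021) it is higher-order uncertainty about whether there is a shortage. In our panics a physical shortage has probability zero and everyone knows it, so they are closer to the runs of Diamond and Dybvig (1983).

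Our rules are the parametric rules of Young (1987), without symmetry and with monotonicity in claims. Overlapping supply routes are studied as a source of disruption risk by Ang et al. (2017); here they matter without any disruption.

Three known ideas enter the proofs. The panic is organized around the echelon stocks of Clark and Scarf (1960). The uniqueness proof combines monotonicity with conservation, as do Crandall and Tartar (1980) and the rural hospitals theorem for trading networks (Fleiner et al. 2018). The bound in Theorem 5 follows the reasoning of Milgrom and Roberts (1990).

Section 2 sets up the game, Section 3 characterizes panic-proof rules, Section 4 treats the transient, and Section 5 concludes. All proofs are in the appendices.

## 2 Model

There are $N$ nodes. A node $j$ that orders $x_j$ claims $p_{ij}x_j$ from node $i$ and produces $(1-\varsigma_j)x_j$ itself, where $\varsigma_j:=\sum_i p_{ij}$.

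**Assumption 1 (Open network).** The matrix $P=[p_{ij}]$ is nonnegative, every $\varsigma_j\le1$, and the spectral radius of $P$ is below one.

If $p_{ij}>0$, then $(i,j)$ is a link and $j$ is a customer of $i$. A *retailer* is a node without customers. Let $D(i)$ be the set of nodes reachable from $i$ along links, including $i$. Put $M:=(I-P)^{-1}$, so that $M_{ij}>0$ exactly when $j\in D(i)$. By Assumption 1, every node lies in $D(i)$ for some $i$ with $\varsigma_i<1$. We write $e_j$ for the unit vectors and $a^\pm:=\max\{\pm a,0\}$.

### 2.1 Rationing rules

The claimants of node $i$ are its customers and its own market, indexed by $0$. A *rule* for $i$ specifies the amount $f_{ij}(c,\psi_i)$ that claimant $j$ receives when its claim is $c\ge0$ and the *level* of $i$ is $\psi_i\in[0,1]$. Each $f_{ij}$ is continuous and nondecreasing in both arguments, with $f_{ij}(c,0)=0$ and $f_{ij}(c,1)=c$. The standard rules have this form:

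| Rule | $f(c,\psi)$ |
|---|---|
| Pro rata ($\psi$ is the fill rate) | $c\psi$ |
| Uniform | $\min\{c,\psi/(1-\psi)\}$ |
| Linear | $(c-(1-\psi)/\psi)^+$ |
| Priority, rank $m$ of $n$ | $c\min\{1,(n\psi-m+1)^+\}$ |

Customer $k$ *has priority over* customer $l$ at $i$ if, for all $c,c',\theta$,
$$f_{il}(c',\theta)>0\ \Longrightarrow\ f_{ik}(c,\theta)=c .$$
Two customers cannot each have priority over the other, as one sees by choosing $\theta$ with $f_{il}(1,\theta)=1/2$.

Given market demands $\alpha$, orders $x$ and levels $\psi$, the requirements are $\lambda:=\alpha+Px$. The receipts and deliveries of node $j$ are
$$r_j=R_j(x_j,\psi):=(1-\varsigma_j)x_j+\sum_i f_{ij}(p_{ij}x_j,\psi_i),$$
$$s_j=S_j(x,\psi_j):=f_{j0}(\alpha_j,\psi_j)+\sum_k f_{jk}(p_{jk}x_k,\psi_j).$$
We write $F_{ij}:=f_{ij}(p_{ij}x_j,\psi_i)$ for the flow on a link.

### 2.2 The dynamic game

Fix a discount factor $\delta\in(0,1)$. An *environment* consists of:

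- a process of public signals in periods $t=1,2,\dots$, each signal taking finitely many values;
- bounded demands $\alpha(t)\ge0$ and capacities $C(t)\ge0$, which depend on the signals up to $t$;
- initial stocks $Z(0)\ge0$, shortfall costs $b_j>0$ and holding costs $h_j>0$.

All processes are adapted to the signals, and all statements refer to histories of positive probability. A node delivers what it can, and unmet requirements are lost. Its stock and shortfall are
$$Z_j(t)=\big(Z_j(t-1)+r_j(t)-\lambda_j(t)\big)^+,\qquad L_j(t)=\big(Z_j(t-1)+r_j(t)-\lambda_j(t)\big)^- .\tag{1}$$
Its cost is
$$\mathsf E\sum_{t\ge1}\delta^t\big(b_jL_j(t)+h_jZ_j(t)\big).\tag{2}$$
For given requirements, minimizing (2) is the same as maximizing profit when the node pays only for what it receives. Here $b_j$ is the unit margin and $h_j$ includes the cost of capital.

**Definition 1 (Dynamic shortage equilibrium).** An equilibrium is a process $(x(t),\psi(t))\in[0,C(t)]\times[0,1]^N$ such that, for every node $j$:

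- (DE1) consistency: $s_j(t)=\lambda_j(t)-L_j(t)$, and $\psi_j(t)=1$ whenever $L_j(t)=0$;
- (DE2) optimality: the plan $x_j$ minimizes (2) among plans in $[0,C_j]$, given the processes $\lambda_j$ and $\psi$.

Thus $\psi_j(t)<1$ exactly when $L_j(t)>0$.

**Lemma 1 (The problem of one node).** Fix $\psi$ and a bounded process $\lambda_j\ge0$, and drop the index $j$.

(a) *Shortfall.* An optimal plan has $r(t)=R(C(t),\psi(t))$ whenever $L(t)>0$.

(b) *No hoarding.* If $R(C(t),\psi(t))\ge\lambda(t)$ at all histories, every optimal plan has $r(t)=(\lambda(t)-Z(t-1))^+$.

(c) *Certificate.* A plan is optimal if there is a process $\mu(t)\in[0,b]$ such that $x(t)=C(t)$ when $\mu(t)>0$, $\mu(t)=b$ when $L(t)>0$, and
$$\mu(t)+h\ge\delta\,\mathsf E_t\,\mu(t+1),\quad\text{with equality when }Z(t)>0.\tag{3}$$

## 3 Panics and Rationing Rules

The true requirements are $q(t):=M\alpha(t)$. An environment is *ample* if $Z(0)=0$ and $q_j(t)<C_j(t)$ for all nodes and histories. In an ample environment truthful ordering, $(x,\psi)=(q,\mathbf 1)$, is an equilibrium in which every node has zero cost.

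**Definition 2 (Panic-proofness).** A network with its rules is *panic-proof* if truthful ordering is the only equilibrium in every ample environment.

**Example 3.1 (A panic with constant capacities and constant total demand).** A producer has capacity 33 and a market of size 4, and it rations pro rata. It is the only source of two retailers, each with capacity 20. One retailer is busy, with demand 19, and the other is idle, with demand 9. Total demand is always 32.

The retailers occasionally exchange roles. An exchange is always preceded by a warning, and half of all warnings are false. The table gives the signal process and an equilibrium. Pairs are (busy, idle), in the current roles.

| Signal | Orders | Producer's fill rate | Closing stocks | Next signal |
|---|---|---|---|---|
| Calm | $(19,9)$ | $1$ | $(0,0)$ | Warning 0 with probability $1/20$, else Calm |
| Warning 0 | $(20,20)$ | $3/4$ | $(0,6)$ | Exchange or End |
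| Exchange | $(20,9-z)$ | $1$ | $(7,0)$ | Warning 1 |
| Warning 1 | $(20,20)$ | $3/4$ | $(3,6)$ | Exchange or Release |
| Release | $(20,3)$ | $1$ | $(4,0)$ | Warning 2 |
| Warning 2 | $(20,20)$ | $3/4$ | $(0,6)$ | Exchange or End |
| End | $(19,3)$ | $1$ | $(0,0)$ | Calm |

Here $z\in\{0,3\}$ is the opening stock of the newly idle retailer. Let $\delta=0.9$ and $h=1$, with $b=1$ for the producer and $b=20$ for the retailers.

Optimality follows from Lemma 1(c). The busy retailer has $\mu=20$ at Warning 0 and $\mu=2/\delta$ at Exchange. Equality in (3) then gives $\mu\approx3.58,\ 10.18,\ 12.42$ at the next three signals. The producer has $\mu=1$ at warnings, and all other multipliers are zero.

At every Warning 0 the busy retailer loses 4 of its 19 sales. The idle retailer hoards because it may become busy and then face the hoarding of its rival.

**Assumption 2 (No cycles or shortcuts).** The network is acyclic, and $l\notin D(k)$ for any two distinct customers $k,l$ of one node.

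This holds in every *tiered* network, in which each link goes from one tier to the next.

**Definition 3 (Serial dictatorship).** The rules form a *serial dictatorship* if there is a strict ranking of the retailers with the following property. Of any two customers of a node $i$, one, say $k$, has priority at $i$ over the other, $l$, and every retailer in $D(k)$ ranks strictly above every retailer in $D(l)$.

**Theorem 2 (Panic-proof rules).** Under Assumptions 1–2:

(a) *Sufficiency.* If the rules form a serial dictatorship, the network is panic-proof.

(b) *Necessity.* Otherwise there is an ample environment, whose signals form a finite irreducible Markov chain, with an equilibrium in which market demand is lost in a positive long-run fraction of periods.

A *diamond* is a pair of distinct customers $k,l$ of one node with $D(k)\cap D(l)\ne\emptyset$.

**Corollary 3 (Standard rules and network design).** Under Assumption 1:

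(a) *Standard rules.* An acyclic network with pro rata rationing is panic-proof if and only if no node has two customers. Under Assumption 2 the same holds for uniform and for linear allocation.

(b) *Diamonds.* Under Assumption 2, a network with a diamond is not panic-proof under any rules.

(c) *Design.* Every two-tier network admits panic-proof rules. Deciding whether a three-tier network admits them is NP-complete.

To see why priority fails in a diamond, let $k$ have priority over $l$, and let $v$ buy through both. By hoarding, $k$ starves $l$ and hence $v$. In turn, when $l$ is at capacity, $v$ can hoard at the expense of $k$. Each has a reason to fear the other.

## 4 The Transient with Strategic Orders

We now allow physical shortages, initial stocks, cycles and shortcuts.

**Assumption 3 (Pro rata).** Every node rations pro rata, and all $\alpha_j(t)$ and $C_j(t)$ are bounded below by a positive constant.

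Receipts are then $r_j=x_j\Psi_j(\psi)$, with $\Psi_j(\psi):=1-\varsigma_j+\sum_ip_{ij}\psi_i$. The gain from carrying one unit for $n$ periods to avoid a shortfall is
$$\phi_j(n):=\delta^nb_j-h_j(1+\delta+\dots+\delta^{n-1}).$$
Costs are *generic* if $\phi_j(n)\neq0$ for all $j$ and $n\ge1$. This excludes countably many ratios $b_j/h_j$. There is *perfect foresight* if the signals are deterministic. The data may still vary arbitrarily over time.

**Theorem 4 (Strategic drawdown).** Under Assumptions 1 and 3:

(a) *Existence.* Every environment has an equilibrium.

(b) *Uniqueness.* With perfect foresight and generic costs, the equilibrium is unique.

(c) *Reserves.* In the setting of (b), let $(x,\psi)$ and $(x',\psi')$ be the equilibria from initial stocks $Z(0)$ and $Z'(0)$. Then
$$\sum_{t\ge1}\sum_j\Big[\alpha_j(t)\,|\psi_j(t)-\psi'_j(t)|+(1-\varsigma_j)\,|x_j(t)-x'_j(t)|\Big]\le\|Z(0)-Z'(0)\|_1 .$$
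If $Z(0)\ge Z'(0)$, then $\psi(t)\ge\psi'(t)$ and $x(t)\le x'(t)$ for all $t$.

A *static equilibrium* for $(\bar\alpha,C)$ is a pair $(x,\psi)\in[0,C]\times[0,1]^N$ with $x_j\Psi_j(\psi)=\psi_j(\bar\alpha+Px)_j$ for all $j$, and $x_j=C_j$ whenever $\psi_j<1$. For $\bar\alpha>0$ it exists and is unique (Sanabria 2026, Theorems 7(b) and 9(d)). Denote it by $(x^*,\psi^*)$.

**Theorem 5 (The static equilibrium as a worst case).** Let Assumptions 1 and 3 hold, with $C(t)\equiv C$ and $\alpha(t)\le\bar\alpha$. For any signals and costs, every equilibrium has the following properties.

(a) *Bound.* $x(t)\le x^*$ and $\psi(t)\ge\psi^*$ for all $t$.

(b) *Peak capacity.* If $M\bar\alpha\le C$ and $Z(0)=0$, ordering is truthful.

(c) *Finite-time limit.* If $\alpha(t)\equiv\bar\alpha$, total stock never increases, and $(x(t),\psi(t))=(x^*,\psi^*)$ for $t>1+2\|Z(0)\|_1/m$. Here $m:=\min_jm_j$, where $m_j:=\bar\alpha_j(1-\psi_j^*)$ if $\psi^*_j<1$ and $m_j:=\bar\alpha_j$ otherwise.

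Example 3.1 satisfies Assumption 3 and has generic costs, so perfect foresight cannot be dropped from Theorem 4(b). It also shows that Theorem 5(b) fails if capacity covers demand only state by state. The producer has capacity 33, while simultaneous peaks would require 42.

**Remark 1 (Scope).**

(i) Nodes take levels as given, which suits nodes that consist of many small firms. We make no claim about subgame-perfect equilibria.

(ii) Theorem 2(b) is a worst case over environments. The general construction uses state-dependent capacities, and costs at which only some nodes find storage worthwhile.

(iii) The characterization does not cover rules that depend on past sales, networks with cycles, or, except under pro rata rationing, networks with shortcuts.

(iv) Panic-proofness does not assert truthful ordering during a physical shortage.

## 5 Conclusion

With inventories, ample capacity no longer rules out shortages. Within the scope above, the results have three implications.

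- **Sharing a shortage can create one.** In a tiered network, only strict priority under a common ranking excludes panics in every ample environment.
- **Overlapping supply routes carry a risk of their own.** They allow panics under every rule in our class.
- **Demand pooling has a price.** Under pro rata rationing and constant capacities, a panic can occur only if capacity is too small for simultaneous peaks.

## References

Ang, E., D. A. Iancu and R. Swinney (2017). Disruption risk and optimal sourcing in multitier supply networks. *Management Science* 63(8), 2397–2419.

Awaya, Y. and V. Krishna (2021). Panics and prices. Working paper.

Bray, R. L., Y. Yao, Y. Duan and J. Huo (2019). Ration gaming and the bullwhip effect. *Operations Research* 67(2), 453–467.

Cachon, G. P. and M. A. Lariviere (1999). Capacity choice and allocation: Strategic behavior and supply chain performance. *Management Science* 45(8), 1091–1108.

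Clark, A. J. and H. Scarf (1960). Optimal policies for a multi-echelon inventory problem. *Management Science* 6(4), 475–490.

Crandall, M. G. and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS* 78(3), 385–390.

Diamond, D. W. and P. H. Dybvig (1983). Bank runs, deposit insurance, and liquidity. *Journal of Political Economy* 91(3), 401–419.

Fleiner, T., Z. Jankó, A. Tamura and A. Teytelboym (2018). Trading networks with bilateral contracts. arXiv:1510.01210.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3(1), 170–174.

Guttmann, W. and M. Maucher (2006). Variations on an ordering theme with constraints. *Fourth IFIP International Conference on Theoretical Computer Science*, 77–90.

Klumpp, T. and X. Su (2024). Stockpiling and shortages. Working paper.

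Lee, H. L., V. Padmanabhan and S. Whang (1997). Information distortion in a supply chain: The bullwhip effect. *Management Science* 43(4), 546–558.

Milgrom, P. and J. Roberts (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58(6), 1255–1277.

Noda, S. and K. Teramoto (2024). A dynamic model of rational "panic buying". *Quantitative Economics* 15, 489–521.

Sanabria, E. (2026). Supply chain networks: Equilibrium, sensitivity, dynamics and shortage games. arXiv:2607.17491.

Sprumont, Y. (1991). The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica* 59(2), 509–519.

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5(2), 285–309.

Young, H. P. (1987). On dividing an amount according to individual claims or liabilities. *Mathematics of Operations Research* 12(3), 398–414.

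## A Proofs for Section 2

**Proof of Lemma 1.** (a) Otherwise a larger order raises $r(t)$ slightly. This lowers $L(t)$ and changes no stock.

(b) The stated receipts are attainable because $R$ is continuous and $R(0,\psi)=0$. They give no shortfall and the stocks $Z(t)=(Z(t-1)-\lambda(t))^+$, which bound the stocks of every plan from below. An optimal plan therefore has these stocks and no shortfall, and this determines its receipts.

(c) Let $\Delta$ denote the value under another plan minus the value under the given plan. The hypotheses give
$$b\,\Delta L\ge\mu\,\Delta L,\qquad h\,\Delta Z(t)\ge\big(\delta\mathsf E_t\mu(t+1)-\mu(t)\big)\Delta Z(t),\qquad \mu\,\Delta r\le0 .$$
Stocks grow at most linearly, so all sums converge absolutely. Since $\Delta Z(0)=0$, the difference in cost is at least
$$\mathsf E\sum_t\delta^t\mu(t)\big(\Delta L(t)+\Delta Z(t-1)-\Delta Z(t)\big)=-\mathsf E\sum_t\delta^t\mu(t)\Delta r(t)\ge0.\qquad\blacksquare$$

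## B Proofs for Section 3

The network is acyclic throughout this appendix, so $M_{jj}=1$. We write $(x,\psi)\preceq(x',\psi')$ if $x\le x'$ and $\psi\ge\psi'$. By Tarski (1955), a monotone self-map $\Theta$ of a complete lattice has a greatest fixed point, which lies above every $\zeta$ with $\zeta\preceq\Theta(\zeta)$.

### B.1 Proof of Theorem 2(a)

Fix an equilibrium of an ample environment. List the nodes $w$ by the rank of the lowest retailer in $D(w)$, best first, and break ties so that customers precede their suppliers. Every node then comes after its customers. We prove $x_j\equiv q_j$ by induction along the list.

Suppose this holds for all nodes before $j$. Then $\lambda_j\equiv q_j$. Moreover, let $(i,l)$ be a link with $j\in D(l)$, and let $k\ne l$ be a customer of $i$. By Definition 3, either $l$ has priority over $k$, or $k$ precedes $j$ and hence $x_k\equiv q_k$.

*Claim.* At every history, if $j\in D(l)$, $y\ge x_l$ and $y>q_l$, then $R_l(y,\psi)>q_l$.

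We prove the claim by induction on $l$, suppliers first. Since $y>q_l$, it suffices to show that $f_{il}(p_{il}y,\psi_i)>p_{il}q_l$ for every supplier $i$ of $l$.

Suppose this fails for some $i$. Then $\psi_i<1$, so $L_i>0$. Lemma 1(a) and the claim for $i$ give
$$s_i\ge r_i=R_i(C_i,\psi)>q_i .$$
On the other hand, $f_{il}(p_{il}y,\psi_i)<p_{il}y$, so the customers over which $l$ has priority receive nothing. Every remaining customer $k\neq l$ receives at most $p_{ik}q_k$. Node $l$ receives at most $p_{il}q_l$, and the market receives at most $\alpha_i$. Hence $s_i\le q_i$, a contradiction. This proves the claim.

With $l=j$ and $y=C_j$, the claim and Lemma 1(b) give $r_j\equiv q_j$, with no stock and no shortfall. Thus $x_j\ge r_j=q_j$. If $x_j>q_j$ at some history, the claim with $y=x_j$ gives $r_j>q_j$. Hence $x_j\equiv q_j$, and $\psi_j\equiv1$ by (DE1). $\blacksquare$

### B.2 Stages

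A panic is assembled from single periods. A *stage* is a tuple $(\alpha,C,x,\psi)$ with $\alpha\ge0$, $M\alpha<C$, $0\le x\le C$ and $\psi\in[0,1]^N$. Its *stock change* is $\xi:=r-s$. We require that each node $w$ either has $\psi_w=1$ or *rations*, meaning that $s_w<\lambda_w$, $x_w=C_w$ and $\xi_w=0$.

Suppose the opening stocks $Z$ satisfy $Z+\xi\ge0$ and vanish at the rationing nodes. Then the stage satisfies (DE1), and its closing stocks are $Z+\xi$.

**Lemma 6 (Two kinds of stage).**

(a) Every $\xi\in\mathbb R^N$ is the stock change of a stage with $\psi=\mathbf 1$. If $(M\xi)_j>0$, the stage can be chosen with $x_j=C_j$.

(b) Given $\alpha\ge0$, $C>M\alpha$ and a set $A$ of nodes, there is a stage with $(x_w,\psi_w)=(C_w,1)$ on $A$ and $\xi_w=0$ off $A$, such that:

- (i) $x\ge y$ for every $y\le C$ with $y_w\le\alpha_w+(Py)_w$ off $A$;
- (ii) $\sum_{w\in A}\xi_w$ is at least the total unserved market demand.

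*Proof.* (a) Take $\alpha=\xi^-$ and $x=M\xi^+$. Then $x-\lambda=\xi$ and $x-M\alpha=M\xi$. Take the capacities large, except that $C_j=x_j$ if this is required.

(b) Consider the following map $(x,\psi)\mapsto(\hat x,\hat\psi)$ on $[0,C]\times[0,1]^N$. On $A$ it returns $(C_w,1)$. Off $A$:

- $\hat x_w$ is the least $y\in[0,C_w]$ with $R_w(y,\psi)\ge\lambda_w$, or $C_w$ if there is none;
- $\hat\psi_w$ is the greatest $\theta\in[0,1]$ with $S_w(x,\theta)\le R_w(C_w,\psi)$.

The map is monotone for $\preceq$, so it has a fixed point. Let $w\notin A$. If $R_w(C_w,\psi)\ge\lambda_w$, continuity gives $r_w=\lambda_w$, and $\psi_w=1$. Otherwise $x_w=C_w$ and $s_w=r_w<\lambda_w$. So the fixed point is a stage of the stated form.

In both cases $x_w\ge\min\{C_w,\lambda_w\}$. This gives (i) by induction, customers first. In particular $x\ge M\alpha$. The link flows cancel in the sum over nodes, so
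$$\sum_w\xi_w=\sum_w(1-\varsigma_w)x_w-\sum_wf_{w0}(\alpha_w,\psi_w).$$
The first sum on the right is at least $\mathbf 1^\top(I-P)M\alpha=\sum_w\alpha_w$. This gives (ii). $\blacksquare$

### B.3 Raids

Node $u$ *raids* node $v\ne u$ if some stage has $\psi_u=\psi_v=1$, $x_v=C_v$, and
$$\xi=ge_u-de_v\quad\text{with}\quad g>0,\quad d>M_{vu}\,g .$$
The last inequality says that the echelon stock $(MZ)_v$ falls although $v$ orders at capacity. An *onset* for $u$ is a stage with $\xi=ge_u$ and $g>0$ in which some market demand is unserved.

**Lemma 7 (Existence of raids).** Let $k\neq l$ be customers of $i$, and let $v\in D(l)$.

(a) Suppose that $l$ does not have priority over $k$, that $v\notin D(k)$, and that $u\in D(k)\setminus D(v)$. Then $u$ has an onset, and $u$ raids $v$ in a stage in which only $v$ has market demand.

(b) Suppose that $v\in D(k)$, and that either (1) Assumption 2 holds and $k$ has priority over $l$, or (2) $i$ rations pro rata and $v=l$. Then $k$ has an onset, $k$ raids $v$, and $v$ raids $k$.

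*Proof.* In both cases of (b) we have $k\notin D(l)$, and hence $k\notin D(v)$.

We use stages from Lemma 6(b) that depend on a small $\epsilon>0$. We compare them with a vector $y=aMe_v$, where $a>0$. Thus $y_v=a$, $y_w=(Py)_w$ for $w\ne v$, and $y_w>0$ exactly when $v\in D(w)$. The *gap* of a link $(w,w')$ is $p_{ww'}y_{w'}-F_{ww'}$.

*Step 1: gaps reach $v$.* For each $\eta>0$ there is $\eta'>0$ such that the following holds for all small $\epsilon$. Suppose a link into $w$ has gap at least $\eta$. Suppose also that every $z\in D(w)$ with $y_z>0$ has $C_z\le y_z+\epsilon$ and $z\notin A\setminus\{v\}$. Then $r_v\le a-\eta'$.

Indeed, a positive gap forces $y_w>0$. Every other source of $w$ supplies at most its share of $y_w+\epsilon$, so $r_w\le y_w+\epsilon-\eta$. If $w\neq v$, then $s_w=r_w$ and $y_w=(Py)_w$, so some link out of $w$ has gap at least $(\eta-\epsilon)/N$. Repeating the argument, we reach $v$ in fewer than $N$ steps. We may take $\eta'=\eta/(2N)^N$.

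*Step 2: the claims.* In (b), put $u:=k$. We choose $a,c>0$ and $\theta$ such that
$$f_{il}(p_{il}y_l,\theta)<p_{il}y_l,\qquad f_{ik}(c,\theta)>p_{ik}y_k .\tag{4}$$
In (a), $y_k=0$, and $p_{il}y_l$ ranges over all positive numbers as $a$ varies. So (4) is the statement that $l$ lacks priority over $k$.

In (b), take $a=1$ and choose $\theta$ with $f_{il}(p_{il}y_l,\theta)=p_{il}y_l/2$. In both cases $f_{ik}(c,\theta)\ge c/2$ for all $c$. We take $c>2(y_i+1)$.

*Step 3: $u$ raids $v$.* Let $y'$ be a multiple of $Me_u$ on $D(k)$ and zero elsewhere, scaled so that $p_{ik}y'_k=c$. Apply Lemma 6(b) with
$$\alpha=ae_v,\qquad C=y+y'+\epsilon\mathbf 1,\qquad A=\{u,v\}\ \text{ or }\ A=\{u\}.$$
Property (i) gives $x\ge y'$, so the claim of $k$ on $i$ is at least $c$. Since $y'_l=y'_i=0$ and $i\notin A$, we have $x_l\le y_l+\epsilon$ and $s_i\le y_i+\epsilon$. There are two cases.

- If $\psi_i\le\theta$, then (4) and continuity bound the gap of $(i,l)$ below by a positive constant, for small $\epsilon$.
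- If $\psi_i>\theta$, then $F_{ik}\ge f_{ik}(c,\theta)$. In (b) this contradicts $s_i\le y_i+\epsilon$. In (a) the gap of $(i,k)$ is at most a negative constant, while the gaps out of $i$ sum to at least $-\epsilon$. So the gap of another link out of $i$ is at least a positive constant.

Step 1 applies to the link found. In (a) this is because $y=0$ on $D(k)$, which contains $u$ and the support of $y'$. In (b) it is because $y'$ is supported on $u=k\notin D(l)$. Hence $r_v<a\le\lambda_v$ for small $\epsilon$.

With $A=\{u,v\}$ we obtain $d:=-\xi_v>0$, and $g:=\xi_u\ge d$ by (ii). Since $M_{vu}=0$, this is a raid. With $A=\{u\}$ we have $s_v=r_v<a$, so market demand is unserved, and $\xi_u>0$ by (ii). This is an onset.

*Step 4: $v$ raids $k$ in (b).* Let $z:=l$ in case (1) and $z:=i$ in case (2). Then $z\notin D(k)$, and in particular $z\ne v$. Take $y=Me_v$, $\alpha=0$ and $A=\{k,v\}$. Let $C=y+\epsilon\mathbf 1$, except that $C_k=C_z=\epsilon$.

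Apply (i) to the restriction of $y$ to $D(k)\setminus\{k\}$. This gives $\lambda_k\ge y_k=M_{kv}$, so
$$d:=-\xi_k\ge M_{kv}-\epsilon .$$
In case (1) take a link $(l,w)$ with $v\in D(w)$. In case (2) take the link $(i,v)$ and put $w=v$. Since $s_z\le\epsilon$, the gap of this link is at least a positive constant. Also $k\notin D(w)$, so Step 1 gives $g:=\xi_v\le r_v\le1-\eta'$. For small $\epsilon$ we have $d>M_{kv}g$, and $g\ge d>0$ by (ii). $\blacksquare$

### B.4 From a cycle of raids to a panic

**Lemma 8.** Let $j_1,\dots,j_K$ be distinct nodes, with $K\ge2$ and indices modulo $K$. Suppose that each $j_{m+1}$ raids $j_m$ in a stage in which none of these $K$ nodes rations, and that $j_1$ has an onset. Then the conclusion of Theorem 2(b) holds.

*Proof. Step 1: stock levels.* Let $g_m,d_m$ belong to the raid on $j_m$, and let $g^\circ$ belong to the onset. Fix $\gamma_m$ with
$$0<\gamma_m<d_m-M_{j_mj_{m+1}}g_m .\tag{5}$$
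Choose integers $\nu_m\ge1$ such that the numbers $B_m:=d_m+\nu_m\gamma_m$ all exceed $g^\circ$ and satisfy
$$B_{m+1}>g_m+M_{j_{m+1}j_m}B_m .\tag{6}$$
This is possible. By acyclicity, $M_{j_{m+1}j_m}=0$ for some $m$. Starting there, choose $B_{m+1},B_{m+2},\dots$ in turn, each sufficiently large.

*Step 2: the Markov chain.* The signals are the states in the table. Where two successors are listed without probabilities, each has probability $1/2$. Handover and End states have a separate copy for each predecessor.

| State | Closing stocks | Successors |
|---|---|---|
| Calm | $0$ | Onset with probability $\pi$, else Calm |
| Onset | $g^\circ e_{j_1}$ | Handover$(1)$, End |
| Handover$(m)$ | $B_me_{j_m}$ | Raid$(m,\nu_m)$ |
| Raid$(m,n)$, $1\le n\le\nu_m$ | $n\gamma_me_{j_m}+g_me_{j_{m+1}}$ | Handover$(m+1)$, Release$(m,n)$ |
| Release$(m,n)$, $1\le n\le\nu_m$ | $(d_m+(n-1)\gamma_m)e_{j_m}$ | Raid$(m,n-1)$ |
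| Raid$(m,0)$ | $g_me_{j_{m+1}}$ | Handover$(m+1)$, End |
| End | $0$ | Calm |

The chain starts in Calm and is irreducible for $\pi\in(0,1)$. The Onset and Raid states use the given stages. Every other state uses the stage of Lemma 6(a), with the stock change that the table prescribes.

We call Handover$(m)$, Raid$(m,\cdot)$ and Release$(m,\cdot)$ the *states of $j_m$*. In all of them $j_m$ can be made to order at capacity:

- In a Raid this holds by definition.
- In a Release, $(M\xi)_{j_m}=d_m-\gamma_m-M_{j_mj_{m+1}}g_m>0$ by (5).
- In a Handover, $(M\xi)_{j_m}>0$ by (6), or by $B_1>g^\circ$ if the predecessor is Onset.

The stages define ample demands and capacities, and a process $(x,\psi)$. Rationing nodes always open with zero stock, so (DE1) holds.

*Step 3: optimality.* We apply Lemma 1(c) with $h_w=1$ for all $w$. For a node off the cycle let $b_w=1$. Put $\mu=1$ when it rations and $\mu=0$ otherwise. It never holds stock and it orders at capacity when it rations, so all conditions hold.

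For $j=j_m$, put $\mu=2/\delta$ in every copy of Handover$(m)$. Define $\mu$ on the later states of $j$ in order. If a state of $j$ with value $\mu$ leads with probability $p$ to another state of $j$, give that state the value $(\mu+1)/(\delta p)$.

Give all cycle nodes a shortfall cost $b$ above all these finitely many values, and put $\pi:=1/b$. In all other states let $\mu=0$, except that $\mu=b$ in Onset if $j$ rations there. Node $j$ has no shortfall in any other state, so the first two conditions of Lemma 1(c) hold.

It remains to check (3). Node $j$ closes with positive stock in two kinds of state.

- In its own states other than Raid$(m,0)$, one successor is a state of $j$, and any other successor has $\mu=0$. Equality holds by construction.
- In Raid$(m-1,\cdot)$, and in Onset if $m=1$, it has $\mu=0$. The next value is $2/\delta$ or $0$ with equal probabilities, so equality holds again.

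When $j$ closes with zero stock, every successor has $\mu=0$, except possibly after Calm. There $\delta\,\mathsf E_t\mu(t+1)\le\delta\pi b<1$.

Thus (DE2) holds. Market demand is lost in Onset, and this state has positive long-run frequency. $\blacksquare$

### B.5 Proof of Theorem 2(b)

We find a cycle to which Lemma 8 applies.

*Case 1: some node has customers $k,l$ neither of which has priority over the other.* By Assumption 2, Lemma 7(a) applies with $(u,v)=(k,l)$, and again with the roles exchanged. So $k$ and $l$ raid each other, and $k$ has an onset.

In the remaining cases, of any two customers of a node exactly one has priority. For retailers $u,v$ write $u\rhd v$ if $u\in D(k)$ and $v\in D(l)$, where $k$ has priority over $l$ at some node. If $\rhd$ had no cycle, any ranking extending it would satisfy Definition 3. So it has a cycle.

*Case 2: $v\rhd v$ for some $v$.* Then $v\in D(k)\cap D(l)$ for such a pair. By Lemma 7(b), $k$ and $v$ raid each other, and $k$ has an onset.

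*Case 3: $\rhd$ has no loop.* Take a simple cycle of $\rhd$. For each of its arcs $u\rhd v$, witnessed by $k$ and $l$, we have $v\notin D(k)$, since otherwise $v\rhd v$. Also $u\notin D(v)=\{v\}$. By Lemma 7(a), $u$ raids $v$ and has an onset. In that raid the other retailers have zero requirement, so they do not ration. $\blacksquare$

### B.6 Proof of Corollary 3

(a) If no node has two customers, Assumption 2 and Definition 3 hold trivially. Otherwise let $k,l$ be customers of one node. Under each of the three rules they have the same function $f$, so neither has priority. If neither is downstream of the other, Case 1 above applies. If, say, $l\in D(k)$ and rationing is pro rata, apply case (2) of Lemma 7(b) and then Lemma 8.

(b) The set $D(k)\cap D(l)$ contains a retailer, which cannot rank strictly above itself. So no rules form a serial dictatorship.

(c) By Theorem 2, panic-proof rules exist exactly when some ranking has the following property: for any two customers $k,l$ of a node, the retailers in $D(k)$ lie all above or all below those in $D(l)$. Given such a ranking, the corresponding priority rules form a serial dictatorship. With two tiers every ranking qualifies. In general a ranking can be checked in polynomial time, so the problem is in NP.

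The Non-Betweenness problem gives triples $(u,v,w)$ of distinct elements. It asks for a linear order in which no triple has $v$ between $u$ and $w$, and it is NP-complete (Guttmann and Maucher 2006). Make every element a retailer. For each triple add a producer with two distributors as customers, one supplying $u$ and $w$ and the other supplying $v$. Use equal sourcing shares. The rankings with the property above are exactly the solutions of the instance. $\blacksquare$

## C Proofs for Section 4

Requirements are bounded above and bounded away from zero. In any equilibrium, Lemma 1(a) and (DE1) give
$$\psi_j(t)\ge\min\{1,\ C_j(t)\Psi_j(\psi(t))/\lambda_j(t)\}.\tag{7}$$
We also have $\Psi_j\ge1-\varsigma_j$ and $\Psi_j\ge p_{ij}\psi_i$. Induction along links, starting from the nodes with $\varsigma_j<1$, shows that all $\psi_j(t)$ and $\Psi_j(\psi(t))$ exceed a constant $\kappa>0$. By Lemma 1(a), it follows that
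$$\psi_j(t)<1\ \Longrightarrow\ x_j(t)=C_j(t)\ \text{ and }\ Z_j(t)=0.\tag{8}$$

### C.1 Proof of Theorem 4(a)

The adapted processes $(x,\psi)$ with values in $[0,C(t)]\times[0,1]^N$ form a compact convex subset of a countable product of real lines. Given $(x,\psi)$, compute $\lambda$ and then $L$ from (1). Assign to $(x,\psi)$ all pairs $(\hat x,\hat\psi)$ in which $\hat\psi_j=1-L_j/\lambda_j$ and each $\hat x_j$ minimizes (2) given $\lambda_j$ and $\psi$.

The map to $\hat\psi$ is continuous. The cost (2) is jointly continuous in the plan and in $(x,\psi)$, because its $t$-th term depends continuously on finitely many coordinates and is $O(t\delta^t)$.

The cost is also convex in the plan. The process $X(t):=Z_j(0)+\sum_{u\le t}(r_j(u)-\lambda_j(u))$ is affine in the plan, so the cumulative shortfall $Y(t)=\max_{u\le t}X(u)^-$ is convex. Moreover $Z_j=X+Y$ and $\sum_t\delta^tL_j(t)=(1-\delta)\sum_t\delta^tY(t)$.

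The correspondence therefore has a closed graph and nonempty convex values. On a nonempty compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point (Glicksberg 1952). A fixed point satisfies (DE1) and (DE2). $\blacksquare$

### C.2 Proof of Theorem 4(b) and (c)

Take any two equilibria, from $Z(0)$ and $Z'(0)$. Let $\Delta$ denote unprimed minus primed quantities. In Steps 1 and 2 we fix a node and drop its index.

*Step 1: stocks are bounded and vanish infinitely often.* Suppose $x(t)>0$ and $Z>0$ in periods $t,\dots,t+n-1$. Lower $r(t)$ by a small $\eta$. The stock falls by $\eta$ in those periods, and no later stock rises. The extra shortfall totals at most $\eta$ and occurs from $t+n$ on. The cost changes by at most $\eta\delta^t\phi(n)$. By optimality and genericity,
$$\phi(n)>0.\tag{9}$$
The function $\phi$ is decreasing and eventually negative. So the stock vanishes within a bounded number of periods after each positive order. In a period without an order it vanishes or falls by at least $\inf_t\alpha(t)>0$. Since requirements are bounded, both assertions follow.

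*Step 2: separating the periods.* Define
$$A^+:=\{t:\Delta x(t)>0\text{ or }\Delta\psi(t)<0\},\qquad A^-:=\{t:\Delta x(t)<0\text{ or }\Delta\psi(t)>0\}.$$
These sets are disjoint by (8). We claim that there are no $t<u$ with $t\in A^+$, $u\in A^-$ and $\Delta Z>0$ in periods $t,\dots,u-1$.

Suppose there are. Then $Z(t)>0$, so $\psi(t)=1$, and hence $x(t)>x'(t)$. There are two cases.

- If $x(u)<x'(u)$, the unprimed plan can postpone some receipts from $t$ to $u$. This saves holding cost and changes nothing else.
- If $\psi'(u)<\psi(u)$, then $L'(u)>0$. By (9), $\phi(u-t)>0$. The primed plan can raise $r'(t)$ by a small $\eta$. The extra amount is used at its next shortfall, in a period $t+n\le u$. This saves $\eta\delta^t\phi(n)>0$.

Both cases contradict optimality, which proves the claim. It also holds with the two equilibria exchanged.

Draw an arc from $t$ to $t+1$ if $\Delta Z(t)>0$, and from $t+1$ to $t$ if $\Delta Z(t)<0$. A directed path cannot change direction, so the claim shows that no path leads from $A^+$ to $A^-$. Let $\sigma(t)=1$ on $A^+$ and on all periods reachable from it, and $\sigma(t)=0$ otherwise. Then:

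- $\Delta x\ge0\ge\Delta\psi$ where $\sigma=1$;
- $\Delta x\le0\le\Delta\psi$ where $\sigma=0$;
- $(\sigma(t+1)-\sigma(t))\,\Delta Z(t)\ge0$ for all $t\ge1$.

*Step 3: conservation.* Fix $T$, and put
$$G_j:=\sum_{1\le t<T}\big(\sigma_j(t+1)-\sigma_j(t)\big)\Delta Z_j(t)\ge0,\qquad V_j(T):=\sigma_j(T)\Delta Z_j(T)-\sigma_j(1)\Delta Z_j(0).$$
Since $Z_j(t)-Z_j(t-1)=r_j(t)-s_j(t)$, summation by parts gives
$$\sum_{t\le T}\sigma_j(\Delta r_j-\Delta s_j)+G_j=V_j(T).\tag{10}$$
The flows are $F_{ij}=p_{ij}\psi_ix_j$, so the signs in Step 2 give $E_{ij}:=(\sigma_j-\sigma_i)\Delta F_{ij}\ge0$. Summing (10) over the nodes,
$$\sum_{t\le T}\Big[\sum_j(1-\varsigma_j)(\Delta x_j)^++\sum_j\alpha_j(\Delta\psi_j)^-+\sum_{i,j}E_{ij}\Big]+\sum_jG_j=\sum_jV_j(T).\tag{11}$$
Every term on the left is nonnegative. Let $\beta(T):=\sum_j|V_j(T)|$, which is bounded by Step 1.

*Step 4: nodes without own production.* Let $X_j:=\sum_{t\le T}(\Delta x_j)^+$. We show that $X_j=O(\beta(T))$ for every $j$, with a constant independent of $T$. If $\varsigma_j<1$, this follows from (11).

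Let $\bar C$ bound the capacities. From $\Delta F_{ij}=p_{ij}(\psi_i\Delta x_j+x_j'\Delta\psi_i)$ and the signs in Step 2,
$$p_{ij}\big(\kappa(\Delta x_j)^+-\bar C(\Delta\psi_i)^-\big)\le\sigma_j\Delta F_{ij}\le p_{ij}(\Delta x_j)^++E_{ij}.$$
Since $\sigma_i\Delta F_{ij}=\sigma_j\Delta F_{ij}-E_{ij}$, it follows that
$$\sigma_i\Delta r_i\le(\Delta x_i)^++\sum_wE_{wi},$$
$$\sigma_i\Delta s_i\ge\kappa\sum_jp_{ij}(\Delta x_j)^+-(\alpha_i+N\bar C)(\Delta\psi_i)^--\sum_jE_{ij}.$$
Insert these in (10) for node $i$. By (11) and the lower bound on $\alpha$, the terms involving $E$, $G$ and $(\Delta\psi)^-$ sum to $O(\beta(T))$. Hence
$$\kappa\sum_jp_{ij}X_j\le X_i+O(\beta(T)).$$
Induction along links completes the step.

*Step 5: conclusion.* By Steps 3 and 4, $(\Delta x)^+$ and $(\Delta\psi)^-$ are summable over $t$. Exchanging the equilibria, so are $|\Delta x|$ and $|\Delta\psi|$. Hence $\Delta r-\Delta s$ is absolutely summable, and $\Delta Z_j(t)$ converges. Both $Z_j$ and $Z_j'$ vanish infinitely often, so the limit is zero. Therefore
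$$V_j(T)\to-\sigma_j(1)\Delta Z_j(0)\le(\Delta Z_j(0))^- .$$
Let $T\to\infty$ in (11), and add the same bound with the equilibria exchanged. This gives the inequality in (c).

If $\Delta Z(0)\ge0$, the limits of the $V_j(T)$ are nonpositive, and by (11) their sum is nonnegative. So $\beta(T)\to0$. Then (11) and Step 4 give $\psi\ge\psi'$ and $x\le x'$. With $Z(0)=Z'(0)$ this holds in both directions, which proves (b). $\blacksquare$

### C.3 Proof of Theorem 5

(a) On $[0,C]\times[0,1]^N$ let $\Theta(x,\psi)$ have the components
$$\min\Big\{C_j,\frac{(\bar\alpha+Px)_j}{\Psi_j(\psi)}\Big\},\qquad\min\Big\{1,\frac{C_j\Psi_j(\psi)}{(\bar\alpha+Px)_j}\Big\},$$
where the first equals $C_j$ if $\Psi_j(\psi)=0$. This is the map of Sanabria (2026). It is monotone for $\preceq$, and its fixed points are static equilibria. Its greatest fixed point is therefore $(x^*,\psi^*)$.

Let $\bar x_j$ be the supremum of $x_j(t)$, and $\underline\psi_j$ the infimum of $\psi_j(t)$, over all periods and histories. Put $\bar\lambda:=\bar\alpha+P\bar x$. By (7),
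$$\underline\psi_j\ge\min\{1,\ C_j\Psi_j(\underline\psi)/\bar\lambda_j\}.$$
If $C_j\Psi_j(\underline\psi)\ge\bar\lambda_j$, Lemma 1(b) gives $r_j\le\lambda_j$ at all histories, so $\bar x_j\le\bar\lambda_j/\Psi_j(\underline\psi)\le C_j$. Otherwise $\bar x_j\le C_j<\bar\lambda_j/\Psi_j(\underline\psi)$. Hence $(\bar x,\underline\psi)\preceq\Theta(\bar x,\underline\psi)$, and Tarski's theorem gives $(\bar x,\underline\psi)\preceq(x^*,\psi^*)$.

(b) Here $(x^*,\psi^*)=(M\bar\alpha,\mathbf 1)$. By (a), $\psi\equiv\mathbf 1$ and $\lambda(t)\le M\bar\alpha\le C$. Lemma 1(b) gives $x(t)=\lambda(t)$, that is, $x(t)=q(t)$.

(c) Total stock changes in period $t$ by $\sum_j(1-\varsigma_j)x_j(t)-\sum_j\bar\alpha_j\psi_j(t)$. This expression vanishes at $(x^*,\psi^*)$. By (a), total stock therefore falls by at least
$$\sum_j\bar\alpha_j\big(\psi_j(t)-\psi_j^*\big)\ge0 .$$
Consider a period $t\ge1$ with $Z_j(t)>0$ for some $j$.

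- If $\psi^*_j<1$, then $\psi_j(t)=1$ and total stock falls by at least $m$. This happens in at most $\|Z(0)\|_1/m$ periods.
- If $\psi_j^*=1$, then $C_j\Psi_j(\psi^*)\ge(\bar\alpha+Px^*)_j$. By (a), Lemma 1(b) applies to $j$, so its stock falls by at least $\bar\alpha_j$ per period until it vanishes. Hence $t<\|Z(0)\|_1/m$.

Total stock is nonincreasing, so $Z(t)=0$ for $t>2\|Z(0)\|_1/m$. A period that opens and closes with zero stocks has $r=s$. Together with (8), this makes $(x(t),\psi(t))$ a static equilibrium, so it equals $(x^*,\psi^*)$. $\blacksquare$
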